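# When Does a Warm Start Prevent Mixtures? Sharp Solver Budgets for Mini-Batch Entropic Gromov–Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models such as GENOT align incomparable datasets by training on entropic Gromov–Wasserstein (GW) couplings of mini-batches. When the GW problem has several solutions, the model can learn a mixture of them. Klein et al. proposed to avoid this by starting each batch solver from the coupling learned so far. We determine when this works, for inner-product and squared Euclidean costs and a nondegenerate solution that is unique up to symmetry. With batch size $n$ and $K$ solver iterations, the long-run error of the averaged training dynamics is, up to $O(1/n)$, of order $0$, $\min\{1,K^2/n\}$ or $\min\{1,K^2/n^2\}$. The first case occurs for finitely many solutions, and every continuous symmetry falls into one of the other two. Solving each batch more accurately then makes the learned coupling worse, and no initialization can repair a converged solver. Between spheres in $\mathbb R^d$, near the critical regularization, the best initialization retains a fraction $2/\pi$ of the correlation for $d=2$ and about $\sqrt{2/(\pi d)}$ for large $d$. Stopping the solver early restores an $O(1/n)$ error and requires no simulation of the model.

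## 1 Introduction

**Mixtures in Mini-Batch Gromov–Wasserstein.** GENOT [1] draws a batch from each of two distributions, couples the batches with a discrete entropic GW solver, and trains a conditional flow on the coupled pairs. An exactly fitted flow reproduces the law of these pairs, which is the average of the batch couplings. If the data have a symmetry, different batches choose different orientations, and their average is not a GW solution. Klein et al. [1] address this with a warm start, in which the current model initializes the solver on the next batch. They illustrate it on one-dimensional Gaussians, and note that it costs a neural ODE solve per training step.

**Open Points about the Warm Start.** In dimension one the solutions are isolated. Rotational symmetry, as in an idealized cell cycle, produces a continuum of solutions along which the solver can slide. This raises three questions:

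- **Q1**: When does the warm start learn a single solution, and with what error?
- **Q2**: When it fails, can a better initialization succeed?
- **Q3**: Is simulating the model necessary?

**Contributions.**

- We give matching upper and lower bounds on the error, up to $O(1/n)$, uniformly in the number of solver iterations and the learning rate (Theorem 3.1, **Q1**). There are exactly three regimes.
- We show that under a continuous symmetry, no initialization repairs a converged solver (Theorem 3.2, **Q2**).
- We compute the optimal retained correlation between spheres near the critical regularization (Theorem 5.2).
- We show that one solver iteration per batch suffices, with one small matrix carried between batches (§3.3, **Q3**).

## 2 Background

**Notations.** Let $\mu,\nu$ be probability measures on closed balls $\mathcal X\subset\mathbb R^p$, $\mathcal Y\subset\mathbb R^q$ centered at the origin. A batch consists of independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with empirical measures $\mu_n,\nu_n$. We write $m(\pi)=\int xy^\top d\pi$ and use the Frobenius norm on matrices. Constants $c,C>0$, and those in $O(\cdot)$, depend only on the population problem.

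**Quadratic Entropic OT.** The problem is
$$\min_{\pi\in\Pi(\mu,\nu)}\int|c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')|^2\,d(\pi\otimes\pi)+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu).\tag{QEOT}$$
We take both costs to be inner products, or both to be squared Euclidean distances. Through a feature map, the first case includes continuous positive semidefinite kernels of finite rank. Dividing by $\varepsilon$ and dropping terms fixed by the marginals leaves
$$J(\pi)=-\tfrac\beta2\|m(\pi)\|^2-\int\ell\,d\pi+\mathrm{KL}(\pi|\mu\otimes\nu).$$
For inner products, $\beta=4/\varepsilon$ and $\ell=0$. For squared distances, $\beta=16/\varepsilon$ and
$$\ell=\tfrac4\varepsilon\big(|x|^2|y|^2-2|x|^2\langle y,\bar y\rangle-2|y|^2\langle x,\bar x\rangle\big),$$
where $\bar x,\bar y$ are the means of the marginals.

**The Discrete Solver.** Following [3, 4], define
$$\beta\,\Phi(M)=\min_{\pi\in\Pi(\mu,\nu)}J(\pi)+\tfrac\beta2\|M-m(\pi)\|^2.\tag{1}$$
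This is a linear entropic OT problem. Its solution $\pi_M$ has density
$$h(x,y)=\exp\big(\beta x^\top My+\ell(x,y)+f(x)+g(y)\big)$$
with respect to $\mu\otimes\nu$. Put $F(M)=m(\pi_M)$. By (1), $\frac12\|M\|^2-\Phi(M)$ is convex with gradient $F$, and
$$F(M)=M-\nabla\Phi(M),\qquad \nabla^2\Phi\preceq I,\qquad\Phi(F(M))\le\Phi(M).\tag{2}$$
Also by (1), $M\mapsto\pi_M$ identifies the global minimizers of $\Phi$ with those of $J$, and likewise the local minimizers.

An index $n$ denotes the same objects for $(\mu_n,\nu_n)$. The mirror descent solver [2] used by GENOT iterates $\pi\mapsto\pi^n_{m(\pi)}$. It therefore sees its initialization only through a matrix $M_0$, and computes $M_{k+1}=F_n(M_k)$. After $K$ iterations it returns $\pi^n_{M_{K-1}}$, whose moment matrix is $M_K$. A coupling is *stationary* if it is a fixed point of the solver.

**Symmetries.** Let $G$ be the group of pairs $(U_1,U_2)\in O(p)\times O(q)$ with $U_1\sharp\mu=\mu$ and $U_2\sharp\nu=\nu$. Let $G^\circ$ be its identity component. The action $M\mapsto U_1MU_2^\top$ preserves $\Phi$. We assume that symmetry is the only source of degeneracy.

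> **(A)** The set $\mathcal S=\arg\min\Phi$ is a single $G$-orbit, and $\ker\nabla^2\Phi(S)=T_S\mathcal S$ for $S\in\mathcal S$.

Then $\mathcal S$ is a compact manifold whose points have a common norm $R$. The solutions of (QEOT) form the set $\Pi^\star=\{\pi_S:S\in\mathcal S\}$.

The first variations of $\beta\Phi(S)$ in the two marginals are the *GW potentials*
$$\phi_S=f+\langle v_1,\cdot\rangle,\qquad\psi_S=g+\langle v_2,\cdot\rangle.$$
For inner products, $v_1=v_2=0$. For squared distances, $v_1=\frac8\varepsilon\int|y|^2x\,d\pi_S$ and $v_2=\frac8\varepsilon\int|x|^2y\,d\pi_S$. When $\dim\mathcal S>0$, we call the symmetry *matched* if both potentials are $G^\circ$-invariant on the supports of the marginals, and *unmatched* otherwise. Both cases occur (§5).

## 3 Warm-Started Mini-Batch Gromov–Wasserstein

In §3.1 we find the error of the warm start. In §3.2 we allow arbitrary initializations, and in §3.3 we remove the simulation step. Proofs are in App. B.

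### 3.1 The Error of the Warm Start

**Training Dynamics.** Let $\mathcal T(M_0)=\mathbb E\,\pi^n_{M_{K-1}}$ be the law of the training pairs when the solver starts at $M_0$. We model training with learning rate $\omega\in(0,1]$ by
$$\gamma_{i+1}=(1-\omega)\gamma_i+\omega\,\mathcal T(m(\gamma_i)),\qquad\gamma_0\in\Pi(\mu,\nu).\tag{3}$$
Thus the learned coupling $\gamma_i$ initializes the solver, and then moves toward the resulting law of pairs. Its long-run error is
$$\mathrm{err}=\limsup_{i\to\infty}\ \min_{\pi\in\Pi^\star}\|\gamma_i-\pi\|_{\mathrm{TV}}.$$
This measures the distance to the nearest solution, so a change of orientation alone is not penalized. Define the critical budget $K_n^\star$ and $\theta=\min\{1,K/K_n^\star\}$ by the following table.

| Solution set | $K_n^\star$ | $\theta^2$ |
|---|---|---|
| finite | $\infty$ | $0$ |
| continuous, unmatched | $\sqrt n$ | $\min\{1,K^2/n\}$ |
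| continuous, matched | $n$ | $\min\{1,K^2/n^2\}$ |

**Theorem 3.1 (Error of the warm start).** *Under (A), there are $c,C,r>0$ such that for all $n,K\ge1$ and $\omega\in(0,1]$:*

1. *For every $\gamma_0$, $\ \mathrm{err}\ge c\,\theta^2-C/n$.*
2. *If $\operatorname{dist}(m(\gamma_0),\mathcal S)\le r$, then $\mathrm{err}\le C\theta^2+C/n$.*

*In particular, for such $\gamma_0$, the error tends to zero as $n\to\infty$ if and only if $K/K_n^\star\to0$.*

**Why Do More Iterations Hurt?** The population objective is flat along $\mathcal S$, but a batch tilts it. The tilt has size $n^{-1/2}$, unless the potentials are invariant, in which case it has size $n^{-1}$. The solver follows the tilt and travels a batch-dependent distance of order $\theta$. Since $\mathcal S$ lies on a sphere, averaging the outputs moves them inward by order $\theta^2$. Lemma B.2 shows that the first- and second-order tilts cannot both vanish, so there is no fourth regime.

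### 3.2 No Initialization Repairs a Converged Solver

The next result does not use the model (3). Fix a sufficiently small constant $c_0>0$. A *converged rule* is any measurable choice of a stationary batch coupling $\hat\pi_n$ with $J_n(\hat\pi_n)\le\min J_n+c_0$. The choice may use the batch, the populations, and any previously trained model. The best retained fraction of the correlation is
$$\mathrm{ret}_n=\sup_{\text{converged rules}}\ \|m(\mathbb E\hat\pi_n)\|\,/\,R.$$

**Theorem 3.2 (Converged solvers learn mixtures).** *Under (A), if $\dim\mathcal S>0$, then $\limsup_n\mathrm{ret}_n<1$. Hence, for all large $n$ and every converged rule, $\mathbb E\hat\pi_n$ is at distance at least $c$ from $\Pi^\star$, both in total variation and in $W_1$.*

The obstruction is that, with probability bounded below, a batch has no stationary point near a prescribed orientation.

### 3.3 One Iteration per Batch

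By Theorem 3.1, $K=1$ gives error $O(1/n)$ in all three regimes. Moreover, the matrices $m(\gamma_i)$ in (3) can be updated from the batch couplings alone, so the neural model need not be simulated. For the stochastic version of this update we also have a guarantee that does not require (A). It concerns stationarity, and does not assert global optimality.

**Proposition 3.3 (A simulation-free warm start).** *Fix $n$ and a moment matrix $M^{(0)}$. At step $i$, draw a fresh batch, compute $\hat\pi^{(i)}=\pi^n_{M^{(i)}}$ by one Sinkhorn solve, and set*
$$M^{(i+1)}=M^{(i)}+\frac{m(\hat\pi^{(i)})-M^{(i)}}{i+2}.$$
*Almost surely, $M^{(i)}$ converges, and the running average of the $\hat\pi^{(i)}$ converges weakly to some $\gamma\in\Pi(\mu,\nu)$ with $\|\gamma-\pi_{m(\gamma)}\|_{\mathrm{TV}}\le C/n$.*

## 4 Related Work and Discussions

**Entropic GW.** The variational form (1) and the parametric rate for the GW value are due to Zhang et al. [3]. Rioux et al. [4] study convexity, algorithms and limit laws for the value. Houry et al. [5] and Marks et al. [6] give solvers for wider classes of costs, at fixed marginals. Li and Chen [7] prove stability of the optimal coupling when the regularization is strong enough to force uniqueness. Our results concern the coupling in the non-unique regime, for a local solver that sees a new batch at every step. We know of no earlier analysis of the warm start of [1].

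**Mini-Batch Couplings.** Averaged batch plans are studied in [8] and, for linear OT and flow matching, in [9]. Carrasco et al. [10] report empirical failures of continuous GW solvers. The idea of carrying an alignment matrix across OT mini-batches appears in Grave et al. [11]. Proposition 3.3 combines that idea with a theorem of Tadić [12].

**Tools.** Smooth dependence of entropic potentials on the marginals follows the implicit function approach of [13, 14]. We use a classical Lyapunov–Schmidt reduction to $\mathcal S$. Slow motion along a manifold of minimizers is also central to [15, 16]. In our setting a single draw of the noise is reused for arbitrarily many iterations, and its leading term can vanish along the whole manifold.

## 5 Examples

We use inner-product costs. On unit spheres, squared distances give the same problem after rescaling $\varepsilon$.

**An Unmatched Symmetry.** Let $\mu$ be uniform on $\{\pm1\}$ and $\nu$ uniform on $\mathbb S^{q-1}$, with $q\ge2$ and $\beta>q$. Then $h(x,y)=e^{\beta xMy}/\cosh(\beta My)$, and $F$ is radial with profile $t\mapsto\int y_1\tanh(\beta ty_1)\,d\nu$. This profile is bounded and strictly concave for $t>0$, with initial slope $\beta/q>1$. It has a unique positive fixed point, where its slope is below one. Hence (A) holds. The potential $-\log\cosh(\beta Sy)$ is not constant, so $K_n^\star=\sqrt n$.

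**A Matched Symmetry.** Let $\mu=\nu$ be uniform on $\mathbb S^{d-1}$, with $d\ge2$. Put $\Lambda(\kappa)=\log\int e^{\kappa y_1}d\nu$.

**Proposition 5.1 (Solutions between spheres).** *Let $\varepsilon<4/d^2$, and let $\kappa>0$ be the unique root of $\Lambda'(\kappa)/\kappa=d\varepsilon/4$. The solutions of (QEOT) are exactly the couplings with densities $e^{\kappa\langle x,Oy\rangle-\Lambda(\kappa)}$, $O\in O(d)$. Assumption (A) holds, and $K_n^\star=n$.*

Let $\mathrm{ret}_n^{\min}$ be defined as $\mathrm{ret}_n$, over converged rules that return local minimizers of $J_n$.

**Theorem 5.2 (The best possible initialization).** *In this example,*
$$\lim_{\varepsilon\uparrow4/d^2}\ \liminf_n\ \mathrm{ret}_n^{\min}=\lim_{\varepsilon\uparrow4/d^2}\ \limsup_n\ \mathrm{ret}_n^{\min}=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.$$

The constant is $2/\pi$ for $d=2$, $1/2$ for $d=3$, and asymptotically $\sqrt{2/(\pi d)}$. The formula equals one only at $d=1$.

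**Conclusion.** A warm start prevents mixtures when the solutions are isolated. Under a continuous symmetry it does so exactly when the solver is stopped after $o(\sqrt n)$ or $o(n)$ iterations, and the GW potentials decide which budget applies.

# Appendix

## A Limitations

- Theorem 3.1 concerns the averaged dynamics (3), with exact fitting and an exact moment matrix as initialization. Theorems 3.2 and 5.2 do not depend on this model.
- We assume balanced marginals, compact supports, exact symmetries and finite-dimensional features. Gaussians and general geodesic costs are not covered.
- Constants depend on $\varepsilon$ and the dimension. The decay in $d$ in Theorem 5.2 is proved only in the stated order of limits.

## B Propositions and Proofs

### B.1 A Batch as a Smooth Perturbation

Fix an integer $s>\max(p,q)/2$, so that $H^s(\mathcal X)$ and $H^s(\mathcal Y)$ are algebras of continuous functions. Let $\mathbb H_1$ be the closed span of $\{\delta_x-\mu:x\in\operatorname{supp}\mu\}$ in $H^s(\mathcal X)^*$. Define $\mathbb H_2$ likewise, and put $\mathbb H=\mathbb H_1\times\mathbb H_2$.

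The perturbation $\Delta_n=(\mu_n-\mu,\nu_n-\nu)$ is an average of bounded, centered, i.i.d. vectors in this Hilbert space. Hence
$$\mathbb E\|\Delta_n\|^k\le C_kn^{-k/2},\qquad\sqrt n\,\Delta_n\Rightarrow\mathbb G,$$
where $\mathbb G$ is Gaussian with a $G$-invariant law. It has full support in $\mathbb H$, because a test function of zero variance is constant on the support of its marginal.

For $\Delta\in\mathbb H$, write $(\mu',\nu')=(\mu,\nu)+\Delta$ and $\delta=\|\Delta\|$.

**Lemma B.1.** *For $M$ in any fixed ball and $\delta\le\delta_0$, the value $\Phi(M,\Delta)$ and the density $h_{M,\Delta}\in C(\mathcal X\times\mathcal Y)$ extend from probability measures to smooth $G$-equivariant maps. For small $\delta_0$, their derivatives up to any fixed order are bounded. Moreover,*
$$\beta\,\partial_\Delta\Phi=(f+\langle v_1,\cdot\rangle,\ g+\langle v_2,\cdot\rangle).$$

*Proof.* Put $u=\beta x^\top My+\ell$. Consider, in $H^s(\mathcal X)/\mathbb R\times H^s(\mathcal Y)/\mathbb R$, the system
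$$f+\log\langle\nu',e^{u+g}\rangle=0,\qquad g+\log\langle\mu',e^{u+f}\rangle=0.\tag{4}$$
It is smooth in $(M,\Delta,f,g)$ near the population solution. Its derivative in $(f,g)$ at $\Delta=0$ is $\begin{pmatrix}I&T\\T^*&I\end{pmatrix}$, where $Tg=\int h(\cdot,y)g(y)\,d\nu$ and $T^*f=\int h(x,\cdot)f(x)\,d\mu$.

Since $h$ is smooth and positive, $T$ and $T^*$ are compact and strictly contract oscillations. The derivative is therefore injective, and invertible by the Fredholm alternative. The implicit function theorem and compactness in $M$ give a smooth, locally unique solution. Uniqueness gives equivariance.

With $z=\langle\mu'\otimes\nu',e^{u+f+g}\rangle$, set
$$h=e^{u+f+g}/z,\qquad\beta\Phi=\tfrac\beta2\|M\|^2+\langle\mu',f\rangle+\langle\nu',g\rangle-\log z.$$
For probability measures these are the optimal density and value, by duality. The last expression is stationary in $(f,g)$. Differentiating its explicit dependence on $\Delta$, including that of $\ell$, gives the formula. ∎

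### B.2 The Batch Landscape Is Never Flat

Assume (A). In a small tube around $\mathcal S$, write $M=S+N$, where $S=P(M)$ is the nearest point of $\mathcal S$ and $N$ is normal at $S$. Since $P$ is smooth and $P(S+N)=S$,
$$P(S+N+z)=S+z^{\tan}+O\big((\|N\|+\|z\|)\|z\|\big),\tag{5}$$
where $z^{\tan}$ is the component of $z$ in $T_S\mathcal S$.

By (A) and (2), the Hessian $H_S=\nabla^2\Phi(S,0)$ has spectrum in $[c,1]$ on the normal space. For small $\delta$, the function $N\mapsto\Phi(S+N,\Delta)$ is therefore strongly convex on each normal fiber of the tube. Denote its minimizer by $Z_\Delta(S)$ and its minimum by $V_\Delta(S)$. Both are smooth in $(S,\Delta)$, and $Z_\Delta=O(\delta)$ in $C^1(\mathcal S)$. In the tube, critical points and local minimizers of $\Phi(\cdot,\Delta)$ correspond to those of $V_\Delta$.

Put $a=1$ in the unmatched case and $a=2$ otherwise. Thus $K_n^\star=n^{a/2}$ when $\dim\mathcal S>0$. Let $W(S;\Delta)$ be the term of degree $a$ in the Taylor expansion of $V_\Delta(S)$ in $\Delta$.

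The linear term is $\beta^{-1}(\langle\Delta_1,\phi_S\rangle+\langle\Delta_2,\psi_S\rangle)$. In the matched case it is locally constant in $S$, by equivariance. Consequently, on each component of $\mathcal S$,
$$V_\Delta=\text{const}(\Delta)+W(\cdot\,;\Delta)+O(\delta^{a+1})\quad\text{in }C^2.\tag{6}$$
In the matched case $B_S=\partial_\Delta F(S,0)$ takes normal values, and minimizing over $N$ gives
$$W(S;\Delta)=\tfrac12\partial^2_\Delta\Phi(S,0)[\Delta,\Delta]-\tfrac12\langle B_S\Delta,H_S^{-1}B_S\Delta\rangle.\tag{7}$$
Below, $\nabla W$ denotes the gradient along $\mathcal S$.

**Lemma B.2.** *If $\dim\mathcal S>0$, then for every $S\in\mathcal S$ the vector $\nabla W(S;\mathbb G)$ is not almost surely constant.*

*Proof.* The map $\nabla W(S;\cdot)$ is continuous and vanishes at zero, and $\mathbb G$ has full support. If the claim failed, this map would vanish identically. By equivariance it would do so at every $S$, and then
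$$W(S;U\sharp\Delta)=W(S;\Delta)\qquad(U\in G^\circ,\ \Delta\in\mathbb H).\tag{8}$$
If $a=1$, this says that both potentials are invariant, a contradiction. Suppose $a=2$.

**Step 1: Flatness forces finite rank.** Differentiate (4) in a direction $(0,\Delta_2)$. Up to terms of finite rank in $\Delta_2$, which come from $\ell$,
$$\dot f+T\dot g=-\langle\Delta_2,h(x,\cdot)\rangle,\qquad\dot g+T^*\dot f=0.$$
The operator $B_S$ also has finite rank. By (7) and Lemma B.1, the part of $W$ that is bilinear in $(\Delta_1,\Delta_2)$ is thus
$$-\beta^{-1}\big\langle\Delta_1,(I-TT^*)^{-1}\langle\Delta_2,h(x,\cdot)\rangle\big\rangle+\text{a form of finite rank}.$$

Fix $y\in\operatorname{supp}\nu$ and a one-parameter group $e^{t\Omega}$ of rotations preserving $\nu$. By (8), this bilinear form vanishes at $\Delta_2=\delta_{e^{t\Omega}y}-\delta_y$, for all $t$ and all $\Delta_1$. Hence the functions $(I-TT^*)^{-1}[h(\cdot,e^{t\Omega}y)-h(\cdot,y)]$, restricted to $\operatorname{supp}\mu$, lie in one finite-dimensional space. Applying $I-TT^*$, we find that the kernel $(x,t)\mapsto h(x,e^{t\Omega}y)$ has finite rank on $\operatorname{supp}\mu\times\mathbb R$.

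**Step 2: Finite rank forces invariance.** Since the symmetry is matched, $g+\langle v_2,\cdot\rangle$ is constant along $e^{t\Omega}y$. Therefore $h(x,e^{t\Omega}y)=e^{q_x(t)}$, where $q_x$ extends to an entire function of $t$.

Borel's theorem [17] states that exponentials of entire functions with nonconstant pairwise differences are linearly independent. By Step 1, the $q_x$ fall into finitely many classes modulo constants. The marginal constraint reads $\int e^{q_x(t)}d\mu(x)=e^0$. By Borel's theorem again, each nonconstant class has $\mu$-measure zero.

So $\pi_S$ is invariant under $e^{t\Omega}$. The same argument applies to rotations preserving $\mu$. Thus $G^\circ$ fixes $S=m(\pi_S)$, contradicting $\dim\mathcal S>0$. ∎

### B.3 The Solver on One Batch

Let $D=\operatorname{dist}(M_0,\mathcal S)$. Write $M_k=S_k+N_k$ and put
$$e_k=N_k-Z_\Delta(S_k),\qquad\xi=\delta+D+\max_{j\le K}\|S_j-S_0\|.$$

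**Lemma B.3.** *There are $r,\delta_0>0$ and $\lambda<1$ with the following property. If $D\le r$ and $\delta\le\delta_0$, all iterates remain in the tube around one component of $\mathcal S$, and for $k\le K$,*
$$\|e_k\|\le C\big(\lambda^k(\delta+D)+\delta^{a+1}\big),\tag{9}$$
$$S_k=S_0-\sum_{j<k}\nabla W(S_j;\Delta)+O(k\delta^{a+1}+\delta^2+D^2),\tag{10}$$
$$N_k=A^kN_0+(I-A^k)L\Delta+O\big(\xi(\delta+D)\big).\tag{11}$$
*Here $A$ and $L$ are linear maps depending only on $S_0$, with $\|A\|\le\lambda$ and $\|L\|\le C$.*

*Proof.* The gradient $\nabla\Phi(S+Z_\Delta(S),\Delta)$ is tangent at $S$, by the definition of $Z_\Delta$. By the chain rule, the $C^1$ bound on $Z_\Delta$, and (6), it equals $\nabla W(S;\Delta)+O(\delta^{a+1})$.

Let $A_S$ be the normal projection followed by $I-H_S$, so that $\sup_S\|A_S\|<1$. Put $E_k=\delta^{a+1}+(\delta+\|e_k\|)\|e_k\|$. A Taylor expansion of (2) gives
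$$M_{k+1}=S_k+\big[Z_\Delta(S_k)+A_{S_k}e_k\big]-\nabla W(S_k;\Delta)+O(E_k).$$
The bracket is normal at $S_k$. By (5), and because $Z_\Delta$ is $O(\delta)$-Lipschitz,
$$S_{k+1}=S_k-\nabla W(S_k;\Delta)+O(E_k),\qquad e_{k+1}=A_{S_k}e_k+O(E_k).$$

For small $r$ and $\delta_0$, the second relation gives $\|e_{k+1}\|\le\lambda\|e_k\|+C\delta^{a+1}$. Induction proves (9) and keeps the iterates in the tube. The steps are too small to change component. Summing the first relation proves (10).

With $A=A_{S_0}$, we have $e_{k+1}=Ae_k+O(\xi(\delta+D))$. A geometric sum gives $e_k=A^ke_0+O(\xi(\delta+D))$. Finally, $Z_\Delta(S_k)=L\Delta+O(\xi\delta)$, where $L$ is the derivative of $Z_\Delta(S_0)$ at $\Delta=0$. Together these prove (11). ∎

From now on $\Delta=\Delta_n$. On the event $\delta>\delta_0$, set $S_k=S_0$ and $N_k=M_k-S_0$. The iterates are bounded, so (11) and the bound $\|N_k\|\le C(\delta+D)$ remain true there. By (10), or by $S_k=S_0$ when $\mathcal S$ is finite,
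$$\|M_k-S_0\|\le C\xi,\qquad\mathbb E\xi^2\le C\zeta,\qquad\text{where }\zeta=\theta^2+1/n+D^2.\tag{12}$$

### B.4 Proofs of §3.1

*Proof of Theorem 3.1, point 2.* We may assume that $\theta^2+1/n$ is small, since otherwise the bound is trivial.

**Step 1: The moment matrix.** The component of $S_k-S_0$ normal at $S_0$ is $O(\xi^2)$, and $\mathbb E\Delta=0$. By (11) and (12),
$$\mathbb EM_k=S_0+\tau_k+A^kN_0+O(\zeta),\qquad\tau_k\in T_{S_0}\mathcal S,\quad\|\tau_k\|^2\le C\zeta.\tag{13}$$
For tangent $\tau$ we have $\operatorname{dist}(S_0+\tau,\mathcal S)\le C\|\tau\|^2$. Hence $D_i=\operatorname{dist}(m(\gamma_i),\mathcal S)$ satisfies
$$D_{i+1}\le\big(1-\omega(1-\lambda)\big)D_i+C\omega\,(\theta^2+1/n+D_i^2).$$
For small $r$, it follows that $D_i\le r$ for all $i$ and that $\limsup_iD_i\le C(\theta^2+1/n)$.

**Step 2: The law of the training pairs.** By exchangeability, $\mathcal T(M_0)$ has density
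$$(x,y)\mapsto\mathbb E\big[h_{M_{K-1},\Delta}(x,y)\mid X_1=x,Y_1=y\big]$$
with respect to $\mu\otimes\nu$. By Lemma B.1, uniformly in $(x,y)$,
$$h_{M_{K-1},\Delta}=h_{S_0,0}+\partial_Mh\,[M_{K-1}-S_0]+\partial_\Delta h\,[\Delta]+O(\xi^2).$$
This also holds when $\delta>\delta_0$, because entropic densities for bounded costs are uniformly bounded.

We have $\mathbb E[\Delta\mid X_1,Y_1]=O(1/n)$. Since $M_{K-1}$ is a symmetric function of the $n$ independent pairs $(X_j,Y_j)$, Bessel's inequality gives
$$\operatorname{Var}\big(\mathbb E[M_{K-1}\mid X_1,Y_1]\big)\le\operatorname{Var}(M_{K-1})/n\le C\zeta^2.$$
Let $\pi'_S$ be the derivative of $M\mapsto\pi_M$ at $S$, and put $\tau=\tau_{K-1}$. Integrating over $(x,y)$ and using (13), we obtain in total variation
$$\mathcal T(M_0)=\pi_{S_0}+\pi'_{S_0}[\tau]+O(\zeta+D).\tag{14}$$

**Step 3: The learned coupling.** Apply (14) with $M_0=m(\gamma_i)$, writing $S^{(i)}=P(m(\gamma_i))$ and $\zeta_i$ for the corresponding $\zeta$. Since $m(\pi_S)=S$ along $\mathcal S$, we have $m(\pi'_S[\tau])=\tau$. Taking moments in (3) and (14), and then using (5), gives
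$$S^{(i+1)}=S^{(i)}+\omega\tau+O\big(\omega(\zeta_i+D_i)\big).$$
Expanding $\pi_{S^{(i+1)}}$ around $S^{(i)}$ and subtracting from (3) yields
$$\gamma_{i+1}-\pi_{S^{(i+1)}}=(1-\omega)(\gamma_i-\pi_{S^{(i)}})+O\big(\omega(\zeta_i+D_i)\big).$$
Step 1 now gives $\mathrm{err}\le C(\theta^2+1/n)$. ∎

*Proof of Theorem 3.1, point 1.* We may assume $\dim\mathcal S>0$. We claim that there are $c_1,C_1>0$ such that
$$n\theta^2\ge C_1\ \text{ and }\ D\le c_1\theta^2\quad\Longrightarrow\quad\|\mathbb EM_K\|\le R-2c_1\theta^2.\tag{15}$$
Otherwise there is a sequence of triples $(n,K,M_0)$ with $n\theta^2\to\infty$, $D=o(\theta^2)$ and $\|\mathbb EM_K\|\ge R-o(\theta^2)$. By equivariance we may take $S_0=S$ fixed. By Skorokhod's representation we may take $\sqrt n\Delta\to\mathbb G$ almost surely.

**Step 1: The output would be concentrated.** By (11),
$$\|M_K\|^2=R^2+2\langle S,(I-A^K)L\Delta\rangle+O\big(D+\xi(\delta+D)\big).$$
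By (12) and Cauchy–Schwarz, $\mathbb E\|M_K\|^2=R^2+O(D+\theta/\sqrt n)=R^2+o(\theta^2)$. Therefore $\operatorname{Var}(M_K)=o(\theta^2)$. Pass to a subsequence along which $\theta\to\theta_\infty$.

**Step 2: Short runs.** Suppose $\theta_\infty=0$, so that eventually $\theta=Kn^{-a/2}$. By (10), the homogeneity of $W$, and $\|N_K\|\le C(\delta+D)=o(\theta)$,
$$(M_K-S)/\theta\to-\nabla W(S;\mathbb G)\quad\text{almost surely}.$$
By Step 1 the limit is deterministic. This contradicts Lemma B.2.

**Step 3: Long runs.** Suppose $\theta_\infty>0$. By Step 1, along a further subsequence, $S_K$ converges almost surely to a deterministic $S'\in\mathcal S$.

Put $t=\theta_\infty/2$ and $k=\lfloor tK_n^\star\rfloor$, so that eventually $k\le K$. Equation (10) is an Euler scheme with step $1/K_n^\star$ and vanishing total error up to step $k$. By Gronwall's lemma, $S_k\to S(t)$, where $S(\cdot)$ is the negative gradient flow of $W(\cdot\,;\mathbb G)$ started at $S$. By the descent property in (2),
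$$V_\Delta(S_K)\le\Phi(M_K,\Delta)\le\Phi(M_k,\Delta)=V_\Delta(S_k)+O(\|e_k\|^2).$$
Multiplying by $K_n^\star$ and using (6) and (9), we get almost surely
$$W(S';\mathbb G)\le W(S(t);\mathbb G)\le W(S;\mathbb G).$$
By Lemma B.2 the last inequality is strict with positive probability. But $S'$ and $S$ lie in the same orbit, so the two outer terms have the same law and a finite mean. This contradiction proves (15).

**Step 4: Training.** Suppose $n\theta^2\ge C_1$ and $\limsup_i\operatorname{dist}(m(\gamma_i),\mathcal S)<c_1\theta^2$. By (3) and (15), $\limsup_i\|m(\gamma_i)\|\le R-2c_1\theta^2$. This is impossible, because all points of $\mathcal S$ have norm $R$. Since $m$ is Lipschitz in total variation, $\mathrm{err}\ge c\theta^2$ whenever $n\theta^2\ge C_1$. The term $-C/n$ covers the remaining case. ∎

### B.5 Proofs of §3.2 and §3.3

*Proof of Theorem 3.2.* Let $\hat M_n=m(\hat\pi_n)$. Stationarity gives $\nabla\Phi_n(\hat M_n)=0$ and $\beta\Phi_n(\hat M_n)=J_n(\hat\pi_n)$. For small $c_0$ and $\delta$, near-optimality places $\hat M_n$ in the tube. Hence, with probability tending to one,
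$$\hat M_n=\hat S_n+Z_\Delta(\hat S_n),\qquad\nabla V_\Delta(\hat S_n)=0.$$
In particular, $\mathbb E\|\hat M_n\|^2\to R^2$.

Suppose that $\limsup_n\|\mathbb E\hat M_n\|\ge R$ for some sequence of rules. Along a subsequence the variance tends to zero, and $\hat S_n$ converges in probability to a deterministic $S\in\mathcal S$. By (6),
$$\|\nabla W(S;\sqrt n\Delta)\|\le C\|\sqrt n\Delta\|^a\big(\|\hat S_n-S\|+\delta\big)\to0$$
in probability, which contradicts Lemma B.2. The last assertion follows because $m$ is Lipschitz for both distances. ∎

*Proof of Proposition 3.3.* The function $\Phi_n(M)$ is jointly real-analytic in $M$ and the sample points, by the analytic implicit function theorem for the finite Sinkhorn system. The samples range over a compact set, so $\bar\Phi=\mathbb E\Phi_n$ is real-analytic. The recursion reads
$$M^{(i+1)}=M^{(i)}-\alpha_i\big(\nabla\bar\Phi(M^{(i)})+w_i\big),\qquad\alpha_i=1/(i+2),$$
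with bounded iterates and bounded martingale differences $w_i$.

We use the following consequence of Tadić's theorem [12]. A bounded recursion of this form with analytic objective converges to a critical point if $\alpha_i\to0$, $t_i=\sum_{j<i}\alpha_j\to\infty$, and $\sum_i\alpha_it_i^2w_i$ converges. Here the series converges almost surely, since $\sum_i\alpha_i^2t_i^4<\infty$.

Let $M^{(\infty)}$ be the limit. The map $M\mapsto\bar\pi_M=\mathbb E\pi^n_M$ is continuous. By the martingale strong law, applied to a countable dense set of test functions, the running average converges weakly to $\gamma=\bar\pi_{M^{(\infty)}}$. Criticality gives $m(\gamma)=M^{(\infty)}$.

Finally, Lemma B.1 gives $h_{M,\Delta}=h_{M,0}+\partial_\Delta h[\Delta]+O(\delta^2)$. Conditioning on $(X_1,Y_1)$ as in App. B.4 yields $\|\bar\pi_M-\pi_M\|_{\mathrm{TV}}\le C/n$, uniformly for bounded $M$. ∎

### B.6 Proofs of §5

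*Proof of Proposition 5.1.* We have $\Lambda'=I_{d/2}/I_{d/2-1}$, a ratio of modified Bessel functions. Its classical partial fraction expansion is $\Lambda'(k)/k=\sum_j2/(k^2+z_j^2)$, where the $z_j$ are the positive zeros of the Bessel function of order $d/2-1$. So $\Lambda'(k)/k$ decreases from $1/d$ to $0$, with negative derivative for $k>0$. This defines $\kappa$. Put $\rho=\Lambda'(\kappa)$.

Let $\chi(t)=\Lambda^*(t)-\beta t^2/(2d)$, where $\Lambda^*$ is the Legendre transform. At $t=\Lambda'(k)$ we have $\chi'(t)=t\,(k/\Lambda'(k)-\beta/d)$. Hence $\chi(t)\ge\chi(\rho)+c(t-\rho)^2$ on $[0,1]$.

For a coupling $\pi$, let $b(x)=\mathbb E_\pi[Y\mid X=x]$. Its $L^2(\mu)$-projection onto linear maps is $x\mapsto Qx$ with $Q=d\,m(\pi)^\top$, and this projection has squared norm $d\|m(\pi)\|^2$. Also, $\mathrm{KL}(\pi(\cdot|x)|\nu)\ge\Lambda^*(|b(x)|)$. Therefore
$$J(\pi)\ge\int\chi(|b|)\,d\mu+\frac\beta{2d}\int|b(x)-Qx|^2d\mu\ge\chi(\rho)+c\int(|Qx|-\rho)^2d\mu.$$
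Since $Q$ is bounded, the last integral is at least $c\|Q^\top Q-\rho^2I\|^2$, and hence at least $c'\operatorname{dist}(Q,\rho\,O(d))^2$.

The couplings in the statement attain $J=\chi(\rho)$. By (1), $\mathcal S=\frac\rho dO(d)$ and $\Phi-\min\Phi\ge c\operatorname{dist}(\cdot,\mathcal S)^2$. This proves (A) and identifies the solutions. Their potentials are constant on the sphere, so the symmetry is matched. ∎

*Proof of Theorem 5.2.* The limit $\varepsilon\uparrow4/d^2$ corresponds to $\kappa\downarrow0$, with $\beta=d^2+O(\kappa^2)$. We parameterize $\mathcal S$ by $\beta S=\kappa O$. In Step 1, constants are uniform in small $\kappa$.

**Step 1: The limiting landscape.** The inner transport problem depends on $(\beta,M)$ only through $\beta M$, and Lemma B.1 applies near $\beta M=0$. The first term of (7) is therefore a constant plus $O(\kappa\delta^2)$, as a $C^2$ function of $O$.

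For the second term, linearize (4) at the product coupling:
$$F(M,\Delta)=\bar x\bar y^\top+\operatorname{Cov}(\mu')\,\beta M\,\operatorname{Cov}(\nu')+O(\|\beta M\|^2).$$
Let $A_1=\langle\Delta_1,xx^\top\rangle$ and $A_2=\langle\Delta_2,yy^\top\rangle$. Then, in $C^2$,
$$B_S\Delta=\tfrac\kappa d(A_1O+OA_2)+O(\kappa^2\delta).$$
Since $F(\cdot,0)$ is odd, we also get $H_S=(1-\beta/d^2)I+O(\kappa^2)=O(\kappa^2)$.

The normal space at $S$ is $\{\Sigma O:\Sigma\text{ symmetric}\}$. The stabilizer of $S$ acts on $\Sigma$ by conjugation, irreducibly on the traceless part. So $H_S$ acts on that part as a scalar $\eta$, with $0<\eta\le C\kappa^2$. The functional $\Delta\mapsto\langle B_S\Delta,O\rangle$ is invariant under the stabilizer, which is transitive on each sphere. It therefore vanishes on $\mathbb H$, and $B_S\Delta$ lies in the traceless part. Substituting in (7) gives
$$\frac{d^2\eta}{\kappa^2}\,W=\text{const}(\Delta)-\operatorname{tr}(A_1OA_2O^\top)+O(\kappa\delta^2)\quad\text{in }C^2.\tag{16}$$

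**Step 2: Its local minimizers.** For $\Delta=\mathbb G$, the matrices $A_1,A_2$ are independent, nondegenerate, rotation-invariant Gaussians on the traceless symmetric matrices. Their spectra are almost surely simple. Let $(u_j)$ and $(v_j)$ be their eigenvectors, ordered by eigenvalue. Up to sign, $u_j$ and $v_j$ are independent and uniform on the sphere.

By [18], $O\mapsto-\operatorname{tr}(A_1OA_2O^\top)$ is then a Morse function. Its local minimizers are exactly the $2^d$ matrices $\sum_j\pm u_jv_j^\top$.

Morse functions form an open subset of $C^2$, on which the finite set of local minimizers varies continuously. Combine this with (6) and (16), letting $n\to\infty$ and then $\kappa\to0$. The function $V_{\Delta_n}$ is Morse with probability tending to one, and its set of local minimizers converges in law to these $2^d$ matrices. With probability tending to one, its local minimizers correspond exactly to the admissible outputs of a rule, as in App. B.5.

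**Step 3: The best selection.** If a rule selects the orientation $\hat O$, it retains, up to $o(1)$, the fraction
$$\|\mathbb E\hat O\|/\sqrt d=\sup_{\|Q\|=\sqrt d}\ \tfrac1d\,\mathbb E\langle Q,\hat O\rangle.$$
For fixed $Q$, the best rule picks the local minimizer that maximizes $\langle Q,O\rangle$. The resulting value is uniformly Lipschitz in $Q$. By Step 2 it converges, uniformly in $Q$, to
$$\frac1d\sum_j\mathbb E|u_j^\top Qv_j|=\mathbb E|\langle u,e_1\rangle|\;\mathbb E|Qv|\le\mathbb E|\langle u,e_1\rangle|,$$
where $u,v$ are uniform on the sphere and $e_1$ is a fixed unit vector. The inequality uses $\mathbb E|Qv|^2=1$, and it is an equality for $Q=I$. Finally,
$$\mathbb E|\langle u,e_1\rangle|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.\qquad∎$$
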